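# Greening Edge AI with a Cube-Root Rounding Gap: Near-Optimal Polynomial-Time Offloading in Spot and Future Carbon Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator of edge inference services must assign machine learning (ML) tasks to capacity-limited servers and buy carbon emission rights (CER) in future and spot markets, under a long-term budget. The per-slot assignment is NP-hard. The online algorithm of Ma, Zhou, Zhang and Chen is therefore guaranteed only a constant multiple of the optimal accuracy loss. We replace this multiple by an additive term and determine its optimal exponent. Suppose there are $M$ edge servers, each able to run a bounded number of tasks per slot. Our deterministic polynomial-time online algorithm respects every capacity and the long-term budget. Up to the usual $O(1/V)$ Lyapunov term, it is as accurate as the best computationally unrestricted policy whose budget is smaller by the CER cost of $O(M^{1/3}\log^{4/3}M)$ tasks. Classical assignment rounding gives $M$ in place of this quantity. Conversely, unless NP = RP, no algorithm reaches a gap of $M^{1/3-\epsilon}$ in polynomial time, even with constant inputs and two tasks per server.

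## I. Introduction

Inference at the network edge trades accuracy against carbon. The cloud runs the most accurate model. Edge servers run compressed models on cleaner energy, but each has limited capacity. All emissions must be covered by CER, bought either in advance in a future market or on demand in a spot market.

Ma et al. [1] formulated this problem with a time-averaged purchasing budget $R_{bug}$. They combined a two-timescale online algorithm (TTOA) with a dependent rounding scheme (R3DRA). Their main result [1, Theorem 4] bounds the time-averaged accuracy loss by
$$
(1+\Pi)\Phi_1A^{opt}+B_2/V .
$$
Here $A^{opt}$ is the optimum, $V$ is a control parameter, $B_2$ is a drift constant, and $(1+\Pi)\Phi_1$ is a constant caused by rounding. The theorem also bounds the budget queue by $O(V)$ and the purchasing cost by $R_{bug}+O(V)$. Increasing $V$ does not reduce the rounding factor, so the guaranteed gap stays proportional to the size of the system.

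This raises the question of how much a polynomial-time operator really has to lose. On the one hand, a fractional solution may split a task on every server, and repairing the servers separately costs one task each. On the other hand, rounding errors on different servers do not simply cancel, because the emission of a task depends on both the task and the server.

We show that the answer is the cube root of the system size. Let $N$ bound the number of tasks in a slot, and let $L$ bound the number that fit on one edge server. In the experiments of [1], $L\le10$. The notation $\tilde O$ hides powers of $\log M$. Our contributions are as follows.

1. **A cube-root rounding gap.** We round the configuration linear program (LP) with no capacity violation and no increase in accuracy loss. The emission grows by that of $\tilde O(LM^{1/3})$ tasks. Whatever $L$ is, it also grows by at most $\min\{M,\tilde O(N^{3/5})\}$ (Theorem 2).
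2. **An online algorithm without a multiplicative rounding factor.** Theorem 4 replaces $(1+\Pi)\Phi_1$ by an additive term, without knowledge of the input distribution. When the optimum and the budget slack are proportional to $N$, the approximation ratio is $1+\tilde O(N^{-2/3})$ for bounded $L$, and $1+\tilde O(N^{-2/5})$ in general.
3. **A matching lower bound.** The exponent $1/3$ cannot be lowered unless NP = RP, already for $L=2$. A budget slack of nearly the same order is needed merely to meet the budget (Theorem 5).

Sec. II reviews earlier work, and Sec. III gives the model. Sec. IV presents the algorithms, which Sec. V analyzes. Sec. VI compares them with earlier methods, and Sec. VII concludes.

## II. Related Work

Long-term constraints are commonly handled by the drift-plus-penalty method [2]. Yao et al. [3] applied it on two timescales. Neely et al. [4] used past samples to make first-stage decisions under an unknown distribution, and our purchasing rule follows their idea. Jiang [5] proved square-root regret for convex two-stage problems, and Chiefari et al. [6] did so for allocation with replenishable budgets. These works bound the statistical error. They do not bound the error caused by an NP-hard decision in every slot. Chen et al. [7] proved inapproximability for a different carbon-aware scheduling model, with no cloud and unbounded cost ratios.

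Our per-slot problem is a generalized assignment problem with two criteria. The rounding of Shmoys and Tardos [8] overloads each server by at most one task, and evicting these tasks gives an additive error of $M$. For general profits, Fleischer et al. [9] obtained the ratio $1-1/e$, which Feige and Vondrák [10] improved slightly. Approximation schemes exist when profits do not depend on the server [11]–[13], whereas arbitrary server-dependent profits make the problem APX-hard [11]. These results do not determine the additive error for the product-form emissions considered here.

Additive errors are better understood in bin packing. Karmarkar and Karp [14] repeatedly grouped items and passed to basic solutions of the configuration LP. Eisenbrand et al. [15] and Hoberg and Rothvoss [16] connected such rounding to discrepancy. A recent preprint [17] shows that every constant additive error is NP-hard. We borrow the halving scheme of [14]. We also use the dyadic decomposition of rectangles [18] and a Koksma–Hlawka type summation [19].

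These tools alone suggest an error of order $\sqrt N$ for bounded $L$. Splitting the servers into $g$ classes of similar emission rate costs about $N/g$, and rounding the classes separately costs about $g$. We get below this through an inequality for increasing sequences of convex functions (Lemma 1), related in spirit to Dudley's approximation of convex curves [20]. To our knowledge, both the cube-root upper bound and the matching hardness are new.

## III. System Model and Problem Formulation

### A. System Model

We use the model of [1]. Time is divided into frames of $T$ slots. Location $0$ is the cloud, which has no capacity limit, and locations $1,\dots,M$ are edge servers. A task processed at location $j$ has accuracy loss $A_j$. The cloud is the most accurate location, so $A_0\le A_j$.

The state $\omega(\tau)$ of slot $\tau$ consists of:

- at most $N$ tasks, with input sizes $H_i$ and workloads $F_i>0$;
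- the edge capacities $W_j$;
- the emission rates $e_j$, equal to carbon intensity times energy per unit of input;
- the spot price $R_{rt}$.

The future price $R_{lt}$ is announced at the start of each frame. All data are fixed-precision numbers. We choose units so that $H_i,e_j,A_j,R_{rt},R_{lt}\in[0,1]$. Thus one task emits at most one unit, and one unit of CER costs at most one unit.

**Table I. Main notation**

| Symbol | Description |
|---|---|
| $M$, $N$ | number of edge servers; bound on the tasks per slot |
| $L\ge1$ | bound on the number of tasks that fit on one edge server |
| $A(x)$, $Car(x)$ | accuracy loss and emission of assignment $x$ |
| $R_{bug}$, $\eta$ | budget per slot and its slack |
| $V>0$ | Lyapunov control parameter |
| $G\in\mathbb N$, $\zeta=N/G$ | discretization parameter and step |

### B. Online Control Decisions

An assignment $x_{ij}\in\{0,1\}$ is *feasible* if $\sum_jx_{ij}=1$ for each task and $\sum_iF_ix_{ij}\le W_j$ for each $j\ge1$. Its loss and emission are
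$$
A(x)=\sum_{i,j}A_jx_{ij},\qquad Car(x)=\sum_{i,j}H_ie_jx_{ij}.
$$
Put $a_j=A_j-A_0\ge0$. The *excess loss* $a(x)=\sum_{i,j}a_jx_{ij}$ is the loss beyond that of the all-cloud assignment.

At $t=kT$, the operator sees $R_{lt}$ and $\omega(t)$ and reserves $y$ units of CER for each slot of the frame. In slot $\tau$, it sees $\omega(\tau)$, chooses a feasible $x(\tau)$, and buys the shortfall in the spot market. The cost is
$$
C(\tau)=R_{lt}\,y+R_{rt}(\tau)\,\big(Car(x(\tau))-y\big)^+ .
$$
Reserving more than $N$ is useless, so we take $y\in[0,N]$. Then $0\le C(\tau)\le N$, and we may assume $R_{bug}\le N$.

Let $\bar A_K$ and $\bar C_K$ be the expected loss and cost per slot over the first $K$ frames. Define
$$
A^{opt}(b)=\inf\Big\{\liminf_K\bar A_K:\ \limsup_K\bar C_K\le b\Big\}. \tag{P1}
$$
The infimum is over all causal policies. They may be randomized, know the distribution, and use unlimited computation. Write $A^{opt}=A^{opt}(R_{bug})$, and let $A^{max}\le N$ be the largest possible loss in a slot.

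**Assumption 1.** The frames are i.i.d. with an unknown law. Within a frame, the *head* $(R_{lt},\omega(kT))$ is independent of the *tail* $(\omega(kT+1),\dots,\omega(kT+T-1))$.

The slots of a tail may depend on one another arbitrarily.

**Assumption 2.** Some causal policy has $\limsup_K\bar C_K\le R_{bug}-\eta$, where $\eta>0$.

Our algorithm does not need to know $\eta$.

## IV. Approximate Dynamic Optimization Algorithm

### A. Problem Transformation

As in [1], we track the budget by the virtual queue
$$
Q(0)=0,\qquad Q(\tau+1)=\max\{Q(\tau)+C(\tau)-R_{bug},\,0\}. \tag{1}
$$
Let $\bar Q_K$ be its expected average over the first $KT$ slots, and put $B=TN^2/2$. We use the following form of the standard drift bound.

**Theorem 1.** *For $t=kT$ and every $b'\in[0,R_{bug}]$,*
$$
\frac{Q(t+T)^2-Q(t)^2}{2T}+\frac{R_{bug}-b'}{T}\sum_{\tau=t}^{t+T-1}Q(\tau)\le B+\frac{Q(t)}{T}\sum_{\tau=t}^{t+T-1}\big(C(\tau)-b'\big).
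$$

*Proof.* Squaring (1) gives
$$
\tfrac12\big(Q(\tau+1)^2-Q(\tau)^2\big)+(R_{bug}-b')Q(\tau)\le\tfrac12N^2+Q(\tau)\big(C(\tau)-b'\big).
$$
We have $|Q(\tau)-Q(t)|\le(\tau-t)N$ and $|C(\tau)-b'|\le N$. So replacing $Q(\tau)$ by $Q(t)$ on the right costs at most $(\tau-t)N^2$. Average over the frame. ∎

Each frame should therefore minimize the expected sum of $v\,a(x(\tau))+C(\tau)$, where $v=V/Q(t)$.

### B. Two-Timescale Online Algorithm

For each state $\omega$, Sec. IV-C constructs a short list $\mathcal X(\omega)$ of feasible assignments, called the *menu*. It depends only on $\omega$ and contains the all-cloud assignment. Define
$$
f(v,y,\omega)=\min_{x\in\mathcal X(\omega)}\big\{v\,a(x)+R_{rt}(Car(x)-y)^+\big\}, \tag{2}
$$
$$
Z_k(v,y)=\frac1T\sum_{\tau=kT+1}^{kT+T-1}f(v,y,\omega(\tau)).
$$
Let $w_k=\lceil G^2\ln(2(G+1)(k+1)^2)\rceil$. Let $\hat Z_k$ be the average of $Z_{k'}$ over the $\min\{k,w_k\}$ frames preceding frame $k$, with $\hat Z_0=0$.

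> **Algorithm 1: Menu-based two-timescale algorithm (MTTA).** In frame $k$, with $t=kT$:
>
> 1. If $Q(t)=0$, set $y=0$ and use the cloud throughout the frame. Otherwise set $v=V/Q(t)$ and follow Steps 2 and 3.
> 2. Reserve the amount $y\in\{0,\zeta,\dots,G\zeta\}$ that minimizes $R_{lt}y+f(v,y,\omega(t))/T+\hat Z_k(v,y)$.
> 3. In each slot, use an assignment attaining the minimum in (2).
> 4. In each slot, buy the shortfall in the spot market and update (1).

### C. Approximate Algorithm for the Menus

Fix a slot. Servers with $e_j\ge e_0$ can be discarded, since moving their tasks to the cloud increases neither loss nor emission. For the others, put $u_j=e_0-e_j\in(0,1]$. Number the servers by nondecreasing $u_j$ and the tasks by nondecreasing $F_i$. The *saving* of an assignment is $\mathrm{Sav}(x)=\sum_{i,\,j\ge1}H_iu_jx_{ij}$, so that
$$
Car(x)=e_0\sum_iH_i-\mathrm{Sav}(x).
$$

A *configuration* of server $j$ is a set $S$ of tasks, possibly empty, with total workload at most $W_j$. For a loss allowance $a$, the configuration LP is
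$$
\begin{aligned}
\max_{z\ge0}\quad&\mathrm{Sav}(z)=\sum_{j,S}z_{jS}\,u_j\sum_{i\in S}H_i\\
\text{s.t.}\quad&\sum_Sz_{jS}\le1\ \ \forall j,\qquad\sum_{j}\sum_{S\ni i}z_{jS}\le1\ \ \forall i,\\
&a(z)=\sum_{j,S}z_{jS}\,a_j|S|\le a .
\end{aligned}\tag{P2}
$$
By adding weight to the empty configuration, we take $\sum_Sz_{jS}=1$. A server is *fractional* if at least two of its configurations have positive weight.

**Seats.** We regard a configuration as a list of seats. A seat of type $(j,s)$ is on server $j$ and can hold any one task $i\le s$. The *mass* of the cell $(j,s)$ is $\mu_{js}=\sum_{S\ni s}z_{jS}$. Our rounding keeps the distribution of seats nearly unchanged. It lets tasks change seats, so it does not maintain the task constraints of (P2).

**Groups.** Let $J$ be the set of fractional servers, and suppose $m=|J|\ge8$. Put $\nu=\sum_{j\in J}\sum_s\mu_{js}>0$. Let $h\ge0$ be the largest integer with $(h+4)2^h\le m/2$, and put $\kappa=\nu/2^h$.

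A cell with $j\in J$ is *heavy* if its mass exceeds $\kappa$, and *light* if its mass lies in $(0,\kappa]$. To *cut* a list of light cells, scan it and close a segment as soon as its mass reaches $\kappa$. A list of mass $w$ gives at most $\lceil w/\kappa\rceil$ segments, each of mass at most $2\kappa$.

1. List the light cells in lexicographic order of $(j,s)$ and cut the list. Pad with empty segments to obtain $2^h$ *leaves*.
2. Build a complete binary tree on the leaves. The cells below a node form a *block*.
3. List each block in lexicographic order of $(s,j)$ and cut it into *pieces*.

The *groups* are the pieces of all blocks, together with the individual heavy cells.

> **Algorithm 2: Seat-preserving iterative rounding algorithm (SPIRA).** The input is a feasible solution $z$ of (P2).
>
> 1. Define integers $\tilde\mu_{js}\ge0$ by $\sum_{s\ge s'}\tilde\mu_{js}=\lfloor\sum_{s\ge s'}\mu_{js}\rfloor$ for all $j,s'$. Create $\tilde\mu_{js}$ seats of type $(j,s)$.
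> 2. Find a matching of tasks to these seats with maximum saving. Send the unmatched tasks to the cloud, and record the result as a candidate.
> 3. If at most seven servers are fractional, return the candidate with the largest saving.
> 4. Form the groups. Consider all nonnegative weights on the configurations currently used by $J$ such that each server has total weight one and each group keeps its mass. Replace the weights of $J$ by a vertex of this polytope that minimizes $a(z)$. Go to Step 1.

Let $a_{\min}$ be the smallest positive $a_j$, if there is one. The allowances we use are $a=0$ and all numbers $a_{\min}(1+1/G)^r\le N$ with $r=0,1,\dots$. For each allowance, we solve (P2) to within $2\zeta$ and apply SPIRA. The results and the all-cloud assignment form the menu.

## V. Performance Analysis

Put $\Lambda=\log_2(2M)$ and $n=\min\{N,LM\}$. Define
$$
\Gamma=\min\Big\{M,\ \ 100\,\Lambda^{4/3}(L^2n)^{1/3},\ \ 40\,\Lambda^{4/5}N^{3/5}\Big\}. \tag{3}
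$$
In particular, $\Gamma\le100\,L\,M^{1/3}\Lambda^{4/3}$.

### A. Rounding Gap of SPIRA

**Theorem 2.** *SPIRA runs in deterministic polynomial time and returns a feasible assignment $\tilde x$ with*
$$
a(\tilde x)\le a(z),\qquad \mathrm{Sav}(\tilde x)\ge\mathrm{Sav}(z)-\Gamma .
$$

The proof uses three lemmas. The first is the source of the exponent $1/3$.

**Lemma 1.** *Let $\psi_0=0$ and $\psi_s=\max\{\psi_{s-1},\ell_s\}$ on $[0,1]$, for $s=1,\dots,p$. Suppose each $\ell_s$ is affine, with slope in $[0,1]$ and $\ell_s(0)\le0$. Then the numbers $d_s=\max_u(\psi_s-\psi_{s-1})(u)$ satisfy*
$$
\sum_sd_s^{3/2}\le1 .
$$

*Proof.* The increment $g_s=\psi_s-\psi_{s-1}$ is the positive part of the concave function $\ell_s-\psi_{s-1}$, and $g_s(0)=0$. If $d_s>0$, then $I=\{g_s>0\}$ is an interval of some length $w>0$. On its closure, $g_s$ is concave and vanishes at the left endpoint.

Concavity gives $\int g_s\ge d_sw/2$, and Cauchy–Schwarz gives $\int(g_s')^2\ge d_s^2/w$. By the inequality of arithmetic and geometric means,
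$$
d_s^{3/2}\le\int_0^1g_s+\frac12\int_0^1(g_s')^2 . \tag{4}
$$
This also holds when $d_s=0$. Since $\psi_p(u)\le u$, the first terms sum to $\int\psi_p\le1/2$.

Let $\sigma\in[0,1]$ be the slope of $\ell_s$. On $I$ we have $\psi_s'=\sigma$ and $\psi_{s-1}'=\sigma-g_s'$. Outside $I$ the two functions agree. Hence
$$
\int_0^1(g_s')^2=\int_0^1(\psi_{s-1}')^2-\int_0^1(\psi_s')^2+2\sigma g_s(1).
$$
Bound $\sigma$ by $1$ and sum over $s$. As $\psi_p(0)=0$,
$$
\sum_s\int_0^1(g_s')^2\le2\psi_p(1)-\int_0^1(\psi_p')^2=\int_0^1\big(2\psi_p'-(\psi_p')^2\big)\le1 .
$$
Summing (4) completes the proof. ∎

For a nonnegative matrix $\mu$, let $\mathrm{Val}(\mu)$ be the largest saving of a fractional matching of tasks to seats. Each task is used at most once, seat type $(j,s)$ is used at most $\mu_{js}$ times, and placing task $i\le s$ there earns $H_iu_j$. LP duality gives
$$
\mathrm{Val}(\mu)=\min_{\alpha\ge0}\Big\{\sum_i\alpha_i+\sum_{j,s}\mu_{js}\varphi_s(u_j)\Big\},\qquad\varphi_s(u)=\max_{i\le s}\,(H_iu-\alpha_i)^+ .
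$$
Taking $\alpha$ optimal for another matrix $\mu'$, we obtain
$$
\mathrm{Val}(\mu)-\mathrm{Val}(\mu')\le\sum_{j,s}(\mu_{js}-\mu'_{js})\,\varphi_s(u_j). \tag{5}
$$

**Lemma 2.** *Let $\mu,\mu'\ge0$ agree outside the rows in $J$, and let $\nu>0$ be the mass of $\mu$ in those rows. Put $\xi=\mu-\mu'$. Suppose that, for some $D>0$,*
$$
\Big|\sum_{j\le j'}\sum_{s\ge s'}\xi_{js}\Big|\le D\qquad\text{for all }j',s'. \tag{6}
$$
*Then $\mathrm{Val}(\mu)-\mathrm{Val}(\mu')\le3D^{2/3}\nu^{1/3}$.*

*Proof.* Take $\alpha$ as in (5) and fix $\delta>0$. We approximate $\varphi_s$ by skipping the lines that change it little. Start from $\psi_0=0$. If the line $H_su-\alpha_s$ exceeds $\psi_{s-1}$ by more than $\delta$ somewhere on $[0,1]$, let $\psi_s$ be the maximum of the two. Otherwise let $\psi_s=\psi_{s-1}$.

Every line with index at most $s$ lies below $\psi_s+\delta$. Thus $0\le\varphi_s-\psi_s\le\delta$, and
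$$
\sum_{j,s}\xi_{js}(\varphi_s-\psi_s)(u_j)\le\delta\nu . \tag{7}
$$
Lemma 1 applies, with the skipped lines replaced by zero. Each nonzero $d_s$ exceeds $\delta$, so $\sum_sd_s\le\delta^{-1/2}$.

Write $\psi_s=\sum_{s'\le s}g_{s'}$ and integrate over level sets:
$$
\sum_{j,s}\xi_{js}\psi_s(u_j)=\sum_{s'}\int_0^{d_{s'}}\Big(\sum_{j:\,g_{s'}(u_j)>c}\ \sum_{s\ge s'}\xi_{js}\Big)\,dc .
$$
Each set $\{g_{s'}>c\}$ is an interval, so the servers in the inner sum have consecutive indices. By (6), the integrand is at most $2D$. The whole expression is therefore at most $2D\delta^{-1/2}$.

Together with (7), this bounds (5) by $\delta\nu+2D\delta^{-1/2}$. Choose $\delta=(D/\nu)^{2/3}$. ∎

**Lemma 3.** *One execution of Step 4 of SPIRA leaves at most $m/2$ fractional servers. It preserves the total mass and does not increase $a(z)$. It decreases $\mathrm{Val}(\mu)$ by at most $12\Lambda^{4/3}\nu m^{-2/3}$.*

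*Proof.* The $2^d$ blocks at depth $d$ contain at most $2^h+2^d$ pieces in total. There are at most $2^h$ heavy cells. Summing over $d=0,\dots,h$ gives at most $(h+4)2^h\le m/2$ groups.

The polytope thus has at most $3m/2$ equations, and a vertex has at most $3m/2$ positive entries. Each server needs one positive entry, and a fractional server needs two. So at most $m/2$ servers remain fractional.

The old weights lie in the polytope, so $a(z)$ does not increase. The heavy cells and the pieces of the root block partition the cells of positive mass in $J$. Cells of mass zero stay at zero. Hence the total mass is preserved.

To verify (6), fix $j'$ and $s'$. Heavy cells contribute nothing. The light cells with $j\le j'$ form a disjoint union of at most $h$ blocks and a subset of one leaf. In each block, the cells with $s\ge s'$ form a union of whole pieces and a subset of one piece.

Whole pieces keep their mass. So do whole leaves, since each leaf is a block. Each of the at most $h+1$ remaining subsets therefore has mass in $[0,2\kappa]$ both before and after the step. Thus (6) holds with $D=2(h+1)\kappa$.

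The maximality of $h$ gives $2^h>m/(4(h+5))$. Also $2^{h+3}\le m$, so $h+3\le\Lambda$. Therefore
$$
D\le8(h+1)(h+5)\,\nu/m\le8\Lambda^2\nu/m ,
$$
and Lemma 2 gives the claim. ∎

*Proof of Theorem 2.* **Feasibility and loss.** Consider any candidate, built from the current weights $z$. With $F_0=0$,
$$
\sum_sF_s\tilde\mu_{js}=\sum_{s'}(F_{s'}-F_{s'-1})\sum_{s\ge s'}\tilde\mu_{js}\le\sum_sF_s\mu_{js}=\sum_Sz_{jS}\sum_{s\in S}F_s\le W_j .
$$
A task is no larger than its seat, so the candidate is feasible. Since $a_j\ge0$, its excess loss is at most $\sum_{j,s}a_j\mu_{js}=a(z)$. By Lemma 3, this is at most the initial value of $a(z)$.

**Saving.** Bipartite matching polytopes are integral, so the candidate saves exactly $\mathrm{Val}(\tilde\mu)$. Apply (5) with $\mu'=\tilde\mu$. Only fractional servers contribute. With $\varphi_0=0$, each contributes
$$
\sum_{s'}(\varphi_{s'}-\varphi_{s'-1})(u_j)\sum_{s\ge s'}(\mu_{js}-\tilde\mu_{js})\le1,
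$$
because the inner sums lie in $[0,1)$ and $\varphi_s(u_j)\in[0,1]$ is nondecreasing in $s$. A candidate formed with $m$ fractional servers thus saves at least $\mathrm{Val}(\mu)-m$.

Initially $\mathrm{Val}(\mu)\ge\mathrm{Sav}(z)$, since each task can take its own seats. So the first candidate loses at most $M$.

In every execution of Step 4 we have $\nu\le\min\{n,Lm\}$, and $m$ at least halves. Sum separately over the executions with $m\le n/L$ and those with $m>n/L$:
$$
\sum\nu m^{-2/3}\le\Big(\frac1{1-2^{-1/3}}+\frac1{1-2^{-2/3}}\Big)(L^2n)^{1/3}\le7.56\,(L^2n)^{1/3}.
$$
The last candidate therefore loses at most $91\Lambda^{4/3}(L^2n)^{1/3}+7$. This is at most the second term of (3).

Finally, put $m_0=\Lambda^{4/5}N^{3/5}$ and take the first candidate with $m\le\max\{7,m_0\}$. All earlier executions had $m>m_0$. Together they lose at most $12\cdot2.71\,\Lambda^{4/3}Nm_0^{-2/3}\le33m_0$. This candidate thus loses at most $40m_0$.

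**Running time.** There are at most $\Lambda$ iterations, each solving one matching problem and at most one LP. The LP constraint matrices have integer entries between $0$ and $N$. By Cramer's rule, each iteration multiplies the common denominator of $z$ by a subdeterminant of such a matrix. All numbers therefore keep polynomial length. ∎

**Theorem 3.** *The menu can be computed in time polynomial in $G$ and the size of $\omega$. For every feasible $x$, it contains an assignment $\tilde x$ with*
$$
A(\tilde x)\le A(x),\qquad Car(\tilde x)\le Car(x)+\Gamma+3\zeta .
$$

*Proof.* We solve (P2) by the standard method of approximate separation [9], [14]. Let $P^*\le N$ be its value. Its dual minimizes $\sum_i\alpha_i+\sum_j\beta_j+a\rho$ over $\alpha,\beta,\rho\ge0$, subject to
$$
\beta_j\ge\sum_{i\in S}(H_iu_j-\alpha_i-\rho a_j)\qquad\text{for all }j,S .
$$
Separation is one knapsack problem per server. Knapsack can be solved within a factor $1-\epsilon$ in time polynomial in its size and $1/\epsilon$ [21]. Take $\epsilon=1/(G+1)$.

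For each $\vartheta\in\{0,\zeta,\dots,N\}$, run the ellipsoid method [22] with this oracle and the added constraint that the objective is at most $\vartheta$. If a point passes all tests, then $(\alpha,\beta/(1-\epsilon),\rho)$ is dual feasible. In that case $\vartheta\ge(1-\epsilon)P^*\ge P^*-\zeta$.

For every smaller $\vartheta$, the run therefore ends with polynomially many constraints that exclude an objective of at most $\vartheta$. Restrict (P2) to the configurations generated in all runs. By duality, the restricted LP has value at least $P^*-2\zeta$, and we solve it exactly.

Now let $x$ be feasible. We may assume it uses no discarded server. Choose the largest allowance $a\le a(x)$. Then $a\ge a(x)\,G/(G+1)$, so $x$ scaled by $G/(G+1)$ is feasible for (P2). Hence $P^*\ge\mathrm{Sav}(x)-\zeta$, and Theorem 2 gives the required $\tilde x$. The number of allowances is $O(G\log(2N/a_{\min}))$, which is polynomial. ∎

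### B. Performance Analysis of MTTA

Let $k_0$ be the least integer such that $k\ge w_k$ for all $k\ge k_0$. Then $k_0=O(G^2\log(2G))$. Put
$$
\Gamma'=\Gamma+8\zeta,\qquad B_K=B\,(1+k_0^2/K).
$$

**Theorem 4 (main theorem).** *MTTA is deterministic, and all its assignments are feasible. Frame $k$ takes time polynomial in the input size, $T$, $G$ and $\log(k+2)$. If Assumptions 1 and 2 hold with $\eta>\Gamma'$, then for every $K\ge1$ the accuracy loss satisfies*
$$
\bar A_K\ \le\ A^{opt}(R_{bug}-\Gamma')+\frac{B_K}V\ \le\ A^{opt}+\frac{\Gamma'}{\eta}\big(A^{max}-A^{opt}\big)+\frac{B_K}V . \tag{8}
$$
*The queue satisfies*
$$
\limsup_K\bar Q_K\le\frac{B+V(A^{max}-A^{opt})}{\eta-\Gamma'}, \tag{9}
$$
*and the purchasing cost satisfies*
$$
\bar C_K\le R_{bug}+\sqrt{\frac{2(B_K+VA^{max})}{KT}} . \tag{10}
$$
*In particular, the long-term budget is met.*

*Proof.* Feasibility and the running time follow from Theorem 3.

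**Step 1: estimating the tail.** Let $Z=\mathbb EZ_k$. The menu contains the all-cloud assignment, so $0\le f(v,y,\omega)\le N-y$. Moreover, $f$ is continuous and nondecreasing in $v$. Extend it to $v=\infty$ by its limit.

For each grid value $y$, choose $0=v_0\le\dots\le v_G=\infty$ so that $Z(\cdot,y)$ increases by at most $\zeta$ between consecutive points. Call frame $k$ *good* if $k\ge k_0$ and $|\hat Z_k-Z|\le\zeta$ at all these $(G+1)^2$ pairs. Otherwise call it *bad*. This event is determined by the earlier frames. For $k\ge k_0$, Hoeffding's inequality gives
$$
\Pr[k\text{ is bad}]\le2(G+1)^2e^{-2w_k/G^2}\le\frac1{2(k+1)^4}. \tag{11}
$$
In a good frame, monotonicity gives $|\hat Z_k(v,y)-Z(v,y)|\le2\zeta$ for all $v$ and all grid values $y$. This covers the value $v=V/Q(kT)$, which depends on the samples.

**Step 2: a lower bound for every policy.** For a given head, put
$$
\Psi(v,y)=R_{lt}y+f(v,y,\omega(kT))/T+Z(v,y).
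$$
Define $\Psi^*$ in the same way, with all feasible assignments in place of the menus. Let $\Phi(v)=\mathbb E\min_{y\in[0,N]}\Psi^*(v,y)\ge0$. Let $A^c$ be the mean loss per slot of the all-cloud policy.

Fix $v$. A causal policy chooses $y$ before it sees the tail, which is independent of everything observed so far. So in each frame, its expected average of $v\,a(x(\tau))+C(\tau)$ is at least $\Phi(v)$. Averaging over frames gives
$$
\Phi(v)\le v\big(A^{opt}(b)-A^c\big)+b\qquad\text{for all }b\ge R_{bug}-\eta . \tag{12}
$$

**Step 3: one frame of MTTA.** Let $t=kT$ and suppose $Q(t)>0$. Let $y_k$ be the reserved amount. Given the past and the head, the expected frame average of $v\,a(x(\tau))+C(\tau)$ equals $\Psi(v,y_k)$. This is always at most $N$. In a good frame,
$$
\Psi(v,y_k)\le\min_{y\text{ in the grid}}\Psi(v,y)+4\zeta\le\min_{y\in[0,N]}\Psi^*(v,y)+\Gamma+8\zeta .
$$
For the second inequality, rounding $y$ up to the grid costs at most $\zeta$. Restricting to the menus costs at most $\Gamma+3\zeta$ by Theorem 3.

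Average over the head, apply (12), and multiply by $Q(t)$. This gives
$$
\mathbb E\Big[\frac1T\sum_{\tau=t}^{t+T-1}\big(VA(x(\tau))+Q(t)C(\tau)\big)\,\Big|\,\text{past}\Big]\le VA^{opt}(b)+Q(t)\big(b+\Gamma'+N\mathbf 1_{k\text{ bad}}\big). \tag{13}
$$
If $Q(t)=0$, the left side is $VA^c$, so (13) still holds.

**Step 4: summation.** We have $Q(kT)\le kTN$. By (11),
$$
\sum_kN\,\mathbb E\big[Q(kT)\mathbf 1_{k\text{ bad}}\big]\le TN^2\Big(\frac{k_0(k_0-1)}2+\frac12\Big)\le Bk_0^2 .
$$
Let $b\in[R_{bug}-\eta,\,R_{bug}-\Gamma']$. Combine (13) with Theorem 1 for $b'=b+\Gamma'$, and average over $K$ frames:
$$
\frac{\mathbb E\,Q(KT)^2}{2KT}+V\bar A_K+(R_{bug}-b-\Gamma')\,\bar Q_K\le B_K+VA^{opt}(b). \tag{14}
$$

Taking $b=R_{bug}-\Gamma'$ proves the first inequality of (8). For the second, toss a coin at time zero. With probability $\Gamma'/\eta$, follow the policy of Assumption 2. Otherwise follow a nearly optimal policy for the budget $R_{bug}$. This mixture has long-run cost at most $R_{bug}-\Gamma'$, and its loss gives the stated bound.

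By (1), $\bar C_K\le R_{bug}+\mathbb EQ(KT)/(KT)$. Jensen's inequality and (14) then give (10). So MTTA meets the budget, which implies $\liminf_K\bar A_K\ge A^{opt}$. Using this in (14) with $b=R_{bug}-\eta$ gives (9). ∎

To interpret the theorem, take $G=N$, $V=TN^2$ and $K\ge\max\{k_0^2,4N^3\}$. Suppose also that $\eta\ge cN$ for a constant $c>0$. Then, after polynomially many frames,
$$
\bar A_K\le A^{opt}+(\Gamma+8)/c+1,\qquad\bar C_K\le R_{bug}+1 . \tag{15}
$$
For bounded $L$, the gap is $\tilde O(\min\{M,N\}^{1/3})$. If in addition $A^{opt}\ge cN$, dividing by $A^{opt}$ gives the ratios stated in Sec. I.

### C. Optimality of the Exponent

Call an algorithm *efficient* if it produces feasible decisions for $K$ frames in polynomial total time, where $K$ is a polynomial of its choice in the input size. It may be randomized. Some bound on $K$ is needed, since an exhaustive search could otherwise be spread over exponentially many slots. MTTA attains (15) efficiently.

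**Theorem 5.** *Fix $T\ge1$ and $\epsilon\in(0,1/3)$, and let $\gamma=M^{1/3-\epsilon}$. Consider instances with $L=2$ whose state and prices are constant and known. Unless NP = RP:*

1. *No efficient algorithm guarantees both $\bar A_K\le A^{opt}+\gamma$ and $\bar C_K\le R_{bug}+\gamma$ on all such instances with $N=M$ and $\eta\ge N/12$.*
2. *No efficient algorithm guarantees $\bar C_K\le R_{bug}+\gamma$ on all such instances with $\eta\ge\gamma$.*

*Proof.* **The source problem.** Numerical Matching with Target Sums is NP-complete [23, SP17]. Its input is two lists of $q$ positive integers and $q$ positive targets. It asks whether the lists can be matched so that the pair sums are the targets. We may assume that the numbers and the targets have the same total.

Add this total to each member of the second list and to each target. A pair that sums to a target must then contain one member of each list. So the following problem is NP-hard: given positive integers $p_1,\dots,p_{2q}$ and $c_1,\dots,c_q$ with equal totals, can the $p_i$ be split into pairs with sums $c_1,\dots,c_q$?

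**The construction.** Let $g$ be the least integer with $g^{3\epsilon}>128(2q)^{1/3}$, which is polynomial in $q$. Put $P=g^2$, and let $U$ be an integer larger than every $p_i$ and $c_j$. Set $e_0=1$, $A_0=1/4$, $R_{lt}=1/2$ and $R_{rt}=1$. The cost of a slot is then at least half its emission, with equality when $y$ equals the emission.

Create one *gadget* for each *level* $l\in\{P+1,\dots,2P\}$ and each *class* $r\in\{0,\dots,g-1\}$. With $\theta_r=\frac12+\frac r{2g}$, the gadget contains:

- $2q$ tasks, with input size $\theta_r$ and workloads $U(8P^2+l^2)+p_i$;
- $q$ *regular* servers, with $e_j=1-\theta_r$, $A_j=5/16$ and capacities $2U(8P^2+l^2)+c_j$.

There are $g^3$ gadgets and $N=2qg^3$ tasks. For part 1 only, add $qg^3$ *reserve* servers with $e_j=0$, $A_j=3/4$ and capacity $26UP^2$.

All workloads lie between $9UP^2$ and $13UP^2$, and all capacities are at most $26UP^2$. So no edge server holds three tasks, and a reserve server holds any two. In both parts $M\le2qg^3$, and hence $g>128\gamma$.

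Put $Car^*=\sum_iH_i(1-H_i)$. Since $\theta_r(1-\theta_r)=\frac14-\frac{r^2}{4g^2}$, we have $Car^*\ge N/6$. For a yes-instance, packing every gadget according to the pairing gives loss $5N/16$ and emission $Car^*$.

**Defects.** Consider a feasible assignment. Let $k_1$ count the tasks that are not on regular servers. Let $k_2$ count the tasks on regular servers of a class other than their own. Put $\Delta=2k_1+k_2/g^2\ge0$. We claim that
$$
\Delta\ge g\quad\text{for every feasible assignment of a no-instance.} \tag{16}
$$

Define the *deficit* of a regular server of level $l$ as $2l$ minus the sum of the levels of its tasks. With at most one task, the deficit is positive, since $2l>2P$. With two tasks of levels $l'$ and $l''$, the capacity forces $l'^2+l''^2\le2l^2$. By strict convexity, $l'+l''\le2l$, with equality only if $l'=l''=l$.

The deficits are thus nonnegative integers. Their sum equals the total level of the $k_1$ tasks placed elsewhere, which is at most $2g^2k_1$.

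Suppose the servers of some gadget all have deficit zero and hold only tasks of their own class. Then they hold exactly the tasks of that gadget. The capacities and the equality of totals yield a valid pairing. In a no-instance, each gadget therefore has a server with a positive deficit or a task of the wrong class. Hence $g^3\le2g^2k_1+k_2$, which is (16).

**The cost of defects.** A task of class $r$ on a regular server of class $r'$ saves
$$
\theta_r\theta_{r'}=\tfrac12\theta_r^2+\tfrac12\theta_{r'}^2-\tfrac12(\theta_r-\theta_{r'})^2 .
$$
Count two places on each regular server. Each class has as many places as tasks. There are $k_1$ absent tasks and $k_1$ empty places, and each removes a term $\theta^2/2\ge1/8$. Each class mismatch costs at least $1/(8g^2)$. So the saving on regular servers is at most
$$
\sum_iH_i^2-\frac{k_1}4-\frac{k_2}{8g^2}=\sum_iH_i^2-\frac\Delta8 . \tag{17}
$$

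**Part 1.** Set $R_{bug}=Car^*/2$. The reserve servers can run all tasks at no cost, so we may take $\eta=R_{bug}\ge N/12$.

Moving task $i$ from the cloud to a reserve server changes $A+Car/2$ by $(1-H_i)/2\ge0$. Hence (17) gives
$$
\begin{aligned}
A(x)+\frac{Car(x)}2&\ge\frac N4+\frac{N-k_1}{16}+\frac{Car^*}2+\frac\Delta{16}\\
&\ge\frac{5N}{16}+R_{bug}+\frac\Delta{32}.
\end{aligned}
$$
For a yes-instance, $A^{opt}\le5N/16$. The assumed guarantee then bounds the expected time average of $\Delta$ by $64\gamma<g/2$.

**Part 2.** Set $R_{bug}=Car^*/2+\lceil\gamma\rceil$. A yes-instance has $\eta\ge\gamma$. By (17), $Car(x)/2\ge Car^*/2+\Delta/16$. The assumed guarantee bounds the expected time average of $\Delta$ by $16(\lceil\gamma\rceil+\gamma)\le48\gamma<g/2$.

**The decision procedure.** In either part, run the algorithm for its polynomial time bound. Accept if some slot has a feasible assignment with $\Delta<g$. By Markov's inequality, a yes-instance is accepted with probability at least $1/2$. By (16), a no-instance is never accepted. Hence NP = RP. ∎

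## VI. Performance Evaluation

Our evaluation is analytical, and we report no simulations. Table II compares the guarantees for bounded $L$, when $N$, $A^{opt}$ and $\eta$ are all of order $M$.

**Table II. Gap in accuracy loss per slot as $V\to\infty$**

| Method | Gap |
|---|---|
| TTOA with R3DRA [1] | $((1+\Pi)\Phi_1-1)\,A^{opt}$ |
| Evicting one task per server, as from [8] | $O(M)$ |
| MTTA with SPIRA (Theorem 4) | $O(M^{1/3}\log^{4/3}M)$ |
| Any efficient algorithm, unless NP = RP (Theorem 5) | not $M^{1/3-\epsilon}$ |

Two examples show that a sharper analysis of TTOA could not give our bound.

**The relaxation.** Take $M$ servers with $W_j=u_j=1$. Take $M$ tasks with $(F_i,H_i)=(1,1)$ and $2M$ tasks with $(F_i,H_i)=(0.6,0.7)$. When emission dominates the objective, the assignment LP used in [1] fills the edge servers with the smaller tasks only. Any feasible rounding that keeps zero variables at zero then saves at most $0.7M$. The integral optimum saves $M$.

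**The purchasing rule.** TTOA covers the whole emission of the first slot of a frame in the future market. Let $T=2$, with $N$ tasks of input size one in the first slot and none in the second. Take $e_0=1$, and edge servers with $e_j=0$, $a_j=1/2$ and enough capacity. Let $R_{lt}=2/3$, $R_{rt}=1$ and $R_{bug}=N/4$.

TTOA pays $4/3$ per cloud task, so within the budget it averages at most $3N/8$ cloud tasks per frame. Buying in the spot market allows $N/2$. TTOA thus loses at least $N/32$ per slot, even with exact rounding.

Our guarantees have limits of their own. They require Assumption 1 and the slack $\eta>\Gamma'$, although part 2 of Theorem 5 shows that a condition of the latter kind is unavoidable. The constants in (3) are not optimized, so for small systems the minimum in (3) is $M$.

## VII. Conclusion

We studied the cost of polynomial-time computation in carbon-aware offloading with spot and future markets. When each edge server holds a bounded number of tasks, the gap in accuracy loss has order $M^{1/3+o(1)}$, unless NP = RP. MTTA attains this order online while meeting all capacities and the long-term budget. The exponent comes from the product form of emissions, which makes the dual seat prices convex in the emission rate and monotone in the workload.

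When $L$ is unbounded, our results place the optimal exponent of $N$ between $1/3$ and $3/5$. Determining it remains open.
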